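# Fresh Peers Beat Every Fixed Sparse Topology: The Value of Randomized Communication in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that resampling peers at every round makes decentralized learning faster than any algorithm can be on a fixed sparse topology, and we determine the size of the gain. Consider $n$ non-convex losses that are $L$-smooth in mean square and individually $\kappa L$-smooth, where $1\le\kappa\le\sqrt n$. A variant of Epidemic Learning with one random message per node and round finds an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ rounds, as if the network were complete. On every predetermined sequence of graphs of degree $s$, every algorithm is slower by a factor $\Omega(1+\log_{s+1}\kappa)$, even with exact gradients. This factor is tight, and it reaches $\log n$. With mildly noisy gradients, the same slowdown holds whenever nodes keep to $s$ peers for long periods, even if these peers are random, secret, or selected with full knowledge of the data. The lower bounds allow arbitrary randomized protocols and unbounded messages.

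## 1 Introduction

In decentralized learning (DL), $n$ nodes minimize the average of their losses while each talks to only a few others per round. Much effort has gone into choosing these few, through expanders, exponential graphs, finite-time averaging schedules and topologies fitted to the data [2–5].

Epidemic Learning (EL), due to de Vos et al. [1], lets every node draw $s$ new recipients in every round. In their experiments, this outperforms a random regular graph that is drawn once and then kept. They also observe that earlier analyses of random topologies give no rate that a static graph could not achieve, and they bound the transient iterations of EL by $O(n^3/s^2)$.

That bound does not yet separate random from static communication, because a static Ramanujan graph satisfies it too (Section 3.3). A separation needs a lower bound that covers all fixed topologies and all algorithms that run on them. To our knowledge, none was known.

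We find that the benefit of randomization is governed by the ratio $\kappa$ of the largest local smoothness constant to the mean-square one. Mean-square smoothness says that each perturbation of the model disturbs the gradient of a *typical* node only slightly. A freshly drawn peer is typical. A long-standing neighbor need not be, since the model that it receives carries traces of the nodes that worked on it.

**Our contributions**

- We give **Epidemic Tracking (ET)**, which sends one message per node and round, needs no coordination, and takes the optimal $O(L\Delta/\varepsilon^2)$ rounds for all $n$ and $\kappa$ (Theorem 1).
- We prove that **every predetermined schedule** of degree $s$ loses a factor $\Omega(1+\log_{s+1}\kappa)$, even with exact gradients and unlimited local computation (Theorem 2a).
- We prove that **drawing a random graph once is not enough**. With noisy gradients, a single distribution over instances slows down every protocol whose nodes keep to $D$ peers, however these are chosen (Theorem 2b).
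- We **match both lower bounds** (Theorem 3). At constant degree, fresh peers therefore gain a factor $\Theta(1+\log\kappa)$.

**Table 1.** Optimal number of rounds in units of $L\Delta/\varepsilon^2$, under the conditions of Theorems 1–3.

| Links | Examples | Any $\kappa$ | $\kappa=\sqrt n$, constant degree |
|---|---|---|---|
| Predetermined, degree $s$ | expanders, exponential graphs | $\Theta(1+\log_{s+1}\kappa)$ | $\Theta(\log n)$ |
| Confined to $D\ge6$ peers | fixed random or learned graphs | $\Theta(1+\log_{D+1}\kappa)$ | $\Theta(\log n)$ |
| **One fresh peer per round** | **ET** | $\Theta(1)$ | $\Theta(1)$ |

## 2 Epidemic Tracking

### 2.1 Problem statement

Node $i\in[n]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and $F=\frac1n\sum_if_i$. The node accesses its loss through an oracle $g_i(x,\xi)$, with an independent sample $\xi$ at each call. In a *round*, each node makes up to $b$ successive calls, and then messages travel along a set of directed links. A protocol, specified for every dimension $d$, *succeeds in $T$ rounds* if on every instance the nodes then output points $\hat x_i$ with
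$$\frac1n\sum_{i}\mathbb E\|\nabla F(\hat x_i)\|^2\le\varepsilon^2 .$$

The *view* of a node consists of its own calls and their answers, together with the views that other nodes had when they sent to it. Queries and outputs may be any measurable functions of the view, of shared random coins, and of all links used so far. Unless restricted, the links of a round may depend on the whole past and even on the losses. We study two restrictions.

- A protocol is **$s$-scheduled** if its links form a sequence fixed before the instance, with at most $s$ incoming and $s$ outgoing links per node and round.
- A protocol is **$D$-confined** if, in any $n^2$ consecutive rounds, each node exchanges messages with at most $D$ distinct peers.

The second class contains the static and semi-dynamic topologies of [1] whose underlying undirected graph has degree at most $D$, including randomly generated ones.

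### 2.2 Description of ET

Each node stores a model $x_i$, its latest gradient $g_i$, and a tracker $y_i$. A minibatch gradient is the average of $b$ oracle calls.

> **Algorithm 1: Epidemic Tracking at node $i$**
>
> Set $x_i^0=0$, and let $y_i^0=g_i^0$ be a minibatch gradient of $f_i$ at $0$. For $t=0,\dots,T-1$:
>
> 1. Send $(x_i^t,y_i^t)$ to one random node. Let $\mathcal S$ be the set of nodes that sent to $i$.
> 2. If $\mathcal S\neq\emptyset$, draw $I$ uniformly from $\mathcal S$. Set $\tilde x_i=(x_i^t+x_I^t)/2$, and let $g_i^{t+1}$ be a minibatch gradient of $f_i$ **at the received model $x_I^t$**.
> 3. If $\mathcal S=\emptyset$, set $\tilde x_i=x_i^t$ and $g_i^{t+1}=g_i^t$.
> 4. Set $\tilde y_i=\frac12\big(y_i^t+\sum_{j\in\mathcal S}y_j^t\big)$.
> 5. Set $y_i^{t+1}=\tilde y_i+g_i^{t+1}-g_i^t$ and $x_i^{t+1}=\tilde x_i-\gamma y_i^t$.

Following [1], we consider two ways to draw recipients.

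**ET-Local.** Recipients are independent and uniform on $[n]$. A node that draws itself receives its own message.

**ET-Oracle.** Recipients form a random permutation under which each node's sender is uniform, such as a random cyclic shift. Each node then receives exactly one message, so the gain does not come from a larger in-degree.

## 3 Theoretical Analysis

### 3.1 Convergence of ET

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $\kappa L$-Lipschitz, and for all $x,x'$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2 .$$

The displayed condition implies the first one with $\kappa=\sqrt n$, so we take $\kappa\in[1,\sqrt n]$. The case $\kappa=1$ is the smoothness assumption of [1]. The case $\kappa=\sqrt n$ is the usual assumption of non-convex finite-sum optimization [6].

**Assumption 2 (Bounded stochastic noise).** For all $i$ and $x$, $\mathbb E\,g_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

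**Assumption 3 (Bounded heterogeneity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\mathcal H^2$.

Throughout, $F(0)-\inf F\le\Delta$ and $\varepsilon^2\le L\Delta$. Statements about numbers of rounds refer to the instances satisfying Assumptions 1–3 with $\mathcal H^2= L\Delta$.

> **Theorem 1.** Under Assumptions 1–3, both variants of Algorithm 1 with $\gamma=10^{-6}/L$ satisfy
> $$\frac1{nT}\sum_{i}\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_i^t)\|^2\in O\Big(\frac{L\Delta+\mathcal H^2}{T}+\frac{\sigma^2}{b}\Big).$$
> In particular, if $\sigma^2\le b\varepsilon^2$, then ET succeeds in $O(L\Delta/\varepsilon^2)$ rounds. The hidden constants are universal.

### 3.2 Limits of fixed topologies

Our main result is the following.

> **Theorem 2.** There are universal constants $c_0,n_0>0$ such that the following holds for $n\ge n_0$, $\kappa\in[1,\sqrt n]$, $s,D\ge1$ and $L\Delta/\varepsilon^2\ge n_0$.
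>
> **a)** For every $b$, and even for $\sigma=0$, every protocol needs at least $c_0L\Delta/\varepsilon^2$ rounds, and every $s$-scheduled protocol needs at least
> $$c_0\Big(1+\frac{\log\kappa}{\log(s+1)}\Big)\frac{L\Delta}{\varepsilon^2}\quad\text{rounds.}$$
>
> **b)** If $\sigma\ge\varepsilon$, $b\le\kappa^{1/21}$ and $L\Delta/\varepsilon^2\ge n^2$, then every $D$-confined protocol needs at least
> $$c_0\Big(1+\frac{\log\kappa}{\log(D+1)}\Big)\frac{L\Delta}{\varepsilon^2}\quad\text{rounds.}$$

In part (a), the hard losses depend on the schedule. This leaves open the possibility of escaping them by drawing a secret random graph. Part (b) excludes that possibility, since its hard instances do not depend on the links.

> **Theorem 3.** Let $\sigma^2\le b\varepsilon^2$. For every $s\ge1$, some $s$-scheduled protocol succeeds in $O\big((1+\log_{s+1}\kappa)L\Delta/\varepsilon^2\big)$ rounds. For every $D\ge6$, some protocol on a static graph of degree at most $D$ succeeds in $O\big((1+\log_{D+1}\kappa)L\Delta/\varepsilon^2\big)$ rounds.

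### 3.3 Discussion and comparison to prior results

**The size of the gain.** Take $\kappa=\sqrt n$, $b=1$, $\sigma=\varepsilon$ and $L\Delta/\varepsilon^2\ge n^2$. One fresh peer per round is then $\Theta(\log n)$ times faster than the best protocol on a graph of constant degree. It is $\Theta(\log n/\log\log n)$ times faster than the best protocol on a graph of degree $\log n$. To match ET, a schedule needs $n^{\Omega(1)}$ links at some node in a single round, and any protocol must let some node meet $n^{\Omega(1)}$ distinct peers.

**The gain does not come from faster mixing.** The analysis of EL-Oracle in [1] uses two properties of the topology: averages are preserved, and the squared disagreement contracts by $O(1/s)$. The static matrices of Appendix A.3 have both, with contraction below $4/s$. For $s\ge8$, they therefore inherit the bound of $O(n^3/s^2)$ transient iterations. Theorems 2 and 3 show further that, when $\kappa=O(1)$ and $\sigma^2\le b\varepsilon^2$, randomization gains at most a constant factor. What resampling adds is *independence* between a model and the node that evaluates it.

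**Why fixed peers are slow.** Our hard instance is a chain of about $L\Delta/\varepsilon^2$ directions that must be found in order. Each direction is revealed together with a mark, and each mark bans a few nodes from taking the next step. Only a tiny fraction of the nodes is banned at any point, so mean-square smoothness holds. A protocol can move on by reaching an unbanned node, or by averaging many replies until their marks fade. The bans make both options cost logarithmic time. In part (a), a mark bans the nodes that its author is about to reach. In part (b), a mark records the itinerary of the model and bans recently used hops. The instance thus learns the topology from the queries, although its oracle has no memory.

**Scope.** The results concern rounds of communication, and we claim no gain in sample complexity. The hard instances have very high dimension, and constants are not optimized. As in [10, 12], the noisy oracle is only required to be unbiased with bounded variance. We do not claim that it is the gradient of a per-sample loss.

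## 4 Related Work

**Topology design.** Exponential graphs [2], EquiTopo [3] and finite-time schedules [4] are designed to mix quickly. The dependence of decentralized SGD on the topology has recently been refined in [7]. These works, like [1], give upper bounds for particular algorithms.

**Lower bounds.** The standard technique splits a chain between two distant groups of nodes [8–11]. Closest to our statement are Kovalev et al. [13] and Yarmoshik and Klimenko [14]. For strongly convex problems, they construct static and time-varying networks on which a factor $\log(L_{\rm local}/L_{\rm global})$ is necessary, where $L_{\rm global}$ is the smoothness of $F$. Multi-step gossip pays such a factor [15]. The instance of [14] concentrates the loss on a few nodes, which makes the mean-square constant large, and it does not separate fixed from resampled peers. Our bounds hold on *every* admissible network, for a class on which random peers avoid the logarithm.

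**Techniques.** Non-convex chains hidden by a random rotation come from Carmon et al. [16] and Arjevani et al. [12]. Our marks are related in spirit to fingerprinting in adaptive data analysis [17], and to losses whose iterates memorize the sample [18]. The gates and itineraries are, to our knowledge, new. ET combines gradient tracking in push-pull form [19, 20], the mass splitting of push-sum [21], and the gossip-learning rule of training on a received model [22]. Theorem 3 combines multi-step gossip with the graphs of [23].

## 5 Conclusions

At constant degree, randomized communication saves a factor $\Theta(1+\log\kappa)$ in rounds over the best fixed topology. This factor is constant when the largest and mean-square smoothness constants are comparable, and it is $\Theta(\log n)$ under mean-square smoothness alone. We leave open whether Theorem 2b holds with exact gradients, and whether a separation exists for convex local losses.

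# Appendix

**Organization.** Appendix A states three lemmas and derives the theorems from them. Appendix B proves the lemmas.

**Notation.** $C$ denotes a universal constant that may change from line to line. For an array $w=(w_i)_{i\in[n]}$, we write $\bar w$ for its average and $[\![w]\!]^2=\mathbb E\frac1n\sum_i\|w_i\|^2$.

## A Proofs of the Theorems

### A.1 Proof steps

**One exchange of ET.** Let $\nu^2=\sigma^2/b$ and $\nabla f(x)=(\nabla f_i(x))_i$. Define
$$X_t=[\![x^t-\bar x^t]\!]^2,\quad Y_t=[\![y^t]\!]^2,\quad E_t=[\![g^t-\nabla f(\bar x^t)]\!]^2,\quad \hat E_t=[\![g^{t+1}-\nabla f(\bar x^t)]\!]^2 .$$

> **Lemma 1.** In iteration $t$ of either variant:
>
> (a) the average of $\tilde y$ is $\bar y^t$, and the average of $\tilde x$ has conditional expectation $\bar x^t$;
>
> (b) $[\![\tilde x-\bar x^t]\!]^2\le\frac34X_t$;
>
> (c) $[\![\tilde y]\!]^2\le\frac12Y_t+\mathbb E\|\bar y^t\|^2$;
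>
> (d) $\hat E_t\le\frac12E_t+L^2X_t+\nu^2$.

**A chain with gates.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\Phi\ge0$ with $\Phi'=4$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$. For $\delta\in(0,\frac14]$, let $\omega$ be an even $C^2$ function that vanishes on $[-\delta,\delta]$, with $0\le\omega''\le2$ everywhere and $\omega''=2$ outside $[-2\delta,2\delta]$. Then
$$\sqrt{\omega(t)}\ge|t|-2\delta,\qquad \omega'(t)^2\le4\omega(t).\tag{1}$$

Take disjoint finite sets of *labels* $\mathcal C_1,\dots,\mathcal C_N$. Each label $c$ *bans* a set $B(c)\subseteq[n]$ of at most $M$ nodes. A point $u\in\mathbb R^p$ consists of blocks $u_k=(a_k,z_k)$ for $k\in[N]$, where $a_k\in\mathbb R$ and $z_k=(z_c)_{c\in\mathcal C_k}$. For a parameter $Q\ge1$, put
$$S_k=\sum_{c\in\mathcal C_k}\omega(z_c),\qquad S_{k,j}=\sum_{c\in\mathcal C_k:\,j\in B(c)}\omega(z_c),\qquad \Gamma_{k,j}=\Psi(a_k)\Big[1-\Psi\Big(\frac{Q\,S_{k,j}}{1+S_k}\Big)\Big],$$
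and $\Gamma_{0,j}=1$. We call $\Gamma_{k,j}$ *gate $k$ of node $j$*. Gates are nonnegative, so a closed gate, meaning $\Gamma_{k,j}=0$, also has zero gradient. Let
$$h_j(u)=-\sum_{k=1}^N\Gamma_{k-1,j}\,\Phi(\rho_{k,j}).$$
In the *plain* chain, $\rho_{k,j}=a_k$. In the *marked* chain, $\mathcal C_k=\{k\}\times[n]$ and $\rho_{k,j}=a_k+z_{(k,j)}$.

Finally, let $U\in\mathbb R^{d\times p}$ have orthonormal columns, and let $R=C_0\sqrt N$ for a large universal constant $C_0$. Define
$$f_j(x)=\chi(x)\,h_j(U^\top x)+\tfrac12\|x\|^2,\qquad \chi(x)=1-\Psi\big(\|x\|/(2R)\big).\tag{2}$$

> **Lemma 2.** There is a universal $L_0\ge1$ such that, if $n\ge\max\{n_0,8MQ^5\}$, both chains have these properties:
>
> (a) Assumption 1 holds with $L=L_0$ and $\kappa=Q^2$, Assumption 3 holds with $\mathcal H^2=L_0N$, and $F(0)-\inf F\le L_0N$;
>
> (b) $|\partial h_j/\partial a_k|\le L_0$ and $\|\nabla_{z_k}h_j\|\le L_0Q^2$;
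>
> (c) $\|\nabla F(x)\|\ge1$ whenever $\|x\|\ge R$ or $U^\top x$ has $a_N<1$.

**Protocols stay near the span of their replies.** The oracles below answer a query $x$ at node $j$ with $Uv+\beta x$. Here $v\in\mathbb R^p$ and $\beta\in\mathbb R$ are functions of $(j,\|x\|,U^\top x,\xi)$, and $(v,\beta)=(0,1)$ when $\|x\|\ge2R$. We call $v$ the *reply*. The exact gradient of (2) has this form, with $v=\chi(x)\nabla h_j(U^\top x)$.

> **Lemma 3.** Fix $n,b,T,p,R,\delta$, let $d$ be large enough, and draw $U$ uniformly. For every $T$-round protocol, the following holds with probability at least $7/8$. For each query or output $x$ with $\|x\|<2R$, the point $U^\top x$ is within distance $\delta$ of the span of the replies in the view of the node that chose $x$.

### A.2 Proof of Theorem 1

Let $G_t=\mathbb E\|\nabla F(\bar x^t)\|^2$ and $P_t=\mathbb E\|\bar x^{t+1}-\bar x^t\|^2$. By Lemma 1(a) and induction, $\bar y^t=\bar g^t$. Hence $\mathbb E\|\bar y^t-\nabla F(\bar x^t)\|^2\le E_t$. Lemma 1, Assumption 1 and the triangle inequality give
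$$\begin{aligned}
\sqrt{X_{t+1}+P_t}&=[\![x^{t+1}-\bar x^t]\!]\le\tfrac78\sqrt{X_t}+\gamma\sqrt{Y_t},\\
\sqrt{\hat E_t}&\le\tfrac34\sqrt{E_t}+L\sqrt{X_t}+\nu,\\
\sqrt{E_{t+1}}&\le\sqrt{\hat E_t}+L\sqrt{P_t},\\
\sqrt{Y_{t+1}}&\le\tfrac34\sqrt{Y_t}+\sqrt{G_t}+2\sqrt{E_t}+\sqrt{\hat E_t}.
\end{aligned}$$
Initially, $X_0=0$, $E_0\le\nu^2$ and $\sqrt{Y_0}\le\sqrt{G_0}+\mathcal H+\nu$.

Write $\mathbf X=(\sum_{t<T}X_t)^{1/2}$, and likewise for the other sequences. Put $\zeta=\nu\sqrt T$, and apply Minkowski's inequality over $t$. The first line gives $\mathbf X,\mathbf P\le8\gamma\mathbf Y$. The next two lines then give
$$\mathbf E,\hat{\mathbf E}\le64L\gamma\mathbf Y+8\zeta .$$
The last line gives $\mathbf Y\le8\mathbf G+4\mathcal H+100\zeta+768L\gamma\mathbf Y$, so
$$\mathbf Y\le16\mathbf G+8\mathcal H+200\zeta.\tag{3}$$

The function $F$ is $L$-smooth, and $\bar x^{t+1}-\bar x^t$ has conditional expectation $-\gamma\bar y^t$. Therefore
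$$\mathbb EF(\bar x^{t+1})\le\mathbb EF(\bar x^t)-\tfrac\gamma2G_t+\tfrac\gamma2E_t+\tfrac L2P_t .$$
Summing gives $\mathbf G^2\le2\Delta/\gamma+\mathbf E^2+64L\gamma\mathbf Y^2$. Since $L\gamma=10^{-6}$,
$$\mathbf G\le\sqrt{2\Delta/\gamma}+8\zeta+\mathbf Y/100 .$$
Together with (3), this shows that $\mathbf G$ and $\mathbf Y$ are at most $C(\sqrt{L\Delta}+\mathcal H+\zeta)$. The quantity in the theorem is at most $2(\mathbf G^2+L^2\mathbf X^2)/T$, which proves the bound.

For the last claim, collect each minibatch over a sufficiently large constant number of rounds, and let each node output a uniformly random iterate. ∎

### A.3 Proof of Theorem 3

By [23, Theorem 1.1], for every $n$ and $k\ge3$ there are $k$ permutation matrices of size $n$ whose average $W$ satisfies
$$\big\|W-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le\frac{2\sqrt{k-1}}{k}\le k^{-1/20}.$$
Choose $r\in O(1+\log_k\kappa)$ with $\|W^r-\frac1n\mathbf 1\mathbf 1^\top\|\le1/(2\kappa)$. Replace steps 1–4 of Algorithm 1 by $\tilde x=W^rx^t$ and $\tilde y=W^ry^t$, and evaluate $g_i^{t+1}$ at $\tilde x_i$.

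Properties (a)–(c) of Lemma 1 are immediate. Property (d) holds because
$$\hat E_t\le\kappa^2L^2[\![\tilde x-\bar x^t]\!]^2+\nu^2\le L^2X_t+\nu^2.$$
Appendix A.2 therefore applies, at a cost of $O(r)$ rounds per iteration.

For a static graph, take $k=\lfloor D/2\rfloor$. For a schedule, take $k=\max\{s,3\}$, and use the three permutations in turn if $s<3$. ∎

### A.4 Proof of Theorem 2a

**Scaling.** Let $N=\lfloor L\Delta/(4L_0^2\varepsilon^2)\rfloor$, and replace $f_j$ by
$$x\mapsto\frac{4L_0\varepsilon^2}{L}\,f_j\Big(\frac{Lx}{2L_0\varepsilon}\Big).$$
This multiplies gradients and noise by $2\varepsilon$. By Lemma 2(a), the scaled instance is admissible whenever $Q^2\le\kappa$.

Suppose that, with probability at least $1/2$, the event of Lemma 3 holds and no reply has a nonzero $a_N$-coordinate. By Lemma 2(c), all outputs then have scaled gradient norm at least $2\varepsilon$. The expected squared norm is thus at least $2\varepsilon^2$, and the protocol fails for some $U$. In both parts of the theorem, it suffices to establish this property for the unscaled instance.

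**The bans.** Let $m\ge1$ be an integer, and set
$$r=1+\lfloor\log_{s+1}m\rfloor,\qquad M=m,\qquad Q=17m,\qquad \delta=\frac1{16m}.$$
Use the marked chain with exact gradients. *Phase $k$* consists of rounds $(k-1)r+1,\dots,kr$.

Let $B(k,i)$ contain $i$ and all nodes that $i$ reaches by following, in chronological order, links of the first $r-1$ rounds of phase $k$. This set has at most $(s+1)^{r-1}\le m$ elements, and so does $I_{k,j}=\{i:j\in B(k,i)\}$. When node $j$ makes a call in phase $k$, all phase-$k$ calls in its view were made by nodes of $I_{k,j}$.

**One block per phase.** Let $V_{k-1}$ be the space of the first $k-1$ blocks. Let $w_{k,i}$ be the sum of the unit vectors of the coordinates $a_k$ and $z_{(k,i)}$. We claim that, on the event of Lemma 3, every reply to node $j$ in phase $k\le N-1$ lies in $V_{k-1}+\mathbb Rw_{k,j}$.

We use induction over the calls. Queries with $\|x\|\ge2R$ have reply $0$. For any other query, $u=U^\top x$ is within $\delta$ of a point in
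$$V_{k-1}+\sum_{i\in I_{k,j}}\lambda_iw_{k,i}$$
for some coefficients $\lambda_i$. Thus $|a_l|\le\delta$ for $l>k$, and the gates beyond $k$ are closed.

Gate $k$ is closed if $a_k\le\frac12$, so suppose $a_k>\frac12$. For $i\notin I_{k,j}$ we have $|z_{(k,i)}|\le\delta$, and hence $S_{k,j}=S_k$. By (1),
$$\sum_{i\in I_{k,j}}\sqrt{\omega(z_{(k,i)})}\ \ge\ \sum_i|\lambda_i|-3m\delta\ \ge\ \tfrac12-\delta-3m\delta\ \ge\ \tfrac14 .$$
Cauchy–Schwarz gives $S_k\ge1/(16m)$. Hence $QS_{k,j}/(1+S_k)\ge1$, and gate $k$ is closed in this case too.

Only the first $k$ terms of $h_j$ therefore contribute to its gradient. They depend on block $k$ only through $\rho_{k,j}$, which proves the claim. Consequently, $(N-1)r$ rounds do not suffice.

**Choice of $m$.** For $m=1$, we have $r=1$ and $B(k,i)=\{i\}$, so the argument applies to arbitrary links. Replacing $L_0$ by $17^2L_0$ in the scaling makes every $f_j$ $L$-smooth. This proves the bound $c_0L\Delta/\varepsilon^2$ for all protocols and all $\kappa$.

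Now let $m=\lfloor\kappa^{1/21}\rfloor$, so that $m^{42}\le n$. If $m$ exceeds a universal constant, then $Q^2\le\kappa$ and $8MQ^5\le n$, and $(N-1)r$ has the claimed order. Otherwise $\kappa$ is bounded, and the case $m=1$ suffices. ∎

### A.5 Proof of Theorem 2b

Keep the scaling of Appendix A.4, and set
$$m=\lfloor\kappa^{1/21}\rfloor,\qquad M=8m,\qquad Q=m^8,\qquad r=\lfloor\log_{3D+3}m\rfloor,\qquad T=\lfloor Nr/4\rfloor .$$
If $r=0$ or $m$ is below a universal constant, the claim follows from the first bound of part (a). Otherwise $Q^2\le\kappa$, $8MQ^5\le m^{42}\le n$, $b\le m$ and $r+1\le m$. Since $L\Delta/\varepsilon^2\ge n^2$, we also have $N\ge16mn$.

**Labels and bans.** Use the plain chain with $\mathcal C_k=[n]^k\times[K]$, where $K=8(nbT)^2$. A label consists of an *itinerary* $(j_1,\dots,j_k)$ and a *nonce*. It bans the nodes that followed the last $M$ earlier visits to $j_k$:
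$$B(j_1,\dots,j_k)=\{j_{l+1}:\ l\text{ is among the }M\text{ largest indices }l<k\text{ with }j_l=j_k\}.$$
This fixes $p$. Put
$$G=L_0Q^2\sqrt p,\qquad A=1+4G,\qquad \delta=\frac1{96L_0\,pNA^N}.$$

**The oracle.** For $\|x\|\ge2R$, return the exact gradient $x$. Such calls have reply $0$, and we ignore them below. Otherwise, let $u=U^\top x$, and let $k\in\{0,\dots,N-1\}$ be the largest index with $\Gamma_{k,j}(u)>0$. The call has *level* $k+1$, and it *issues* a label $c'\in\mathcal C_{k+1}$. The nonce of $c'$ is uniform, and its itinerary is chosen as follows.

- If $k=0$, the itinerary is $(j)$.
- If $k\ge1$, give each label $c\in\mathcal C_l$ with $l\ge k$ the weight $A^{l-k}\sqrt{\omega(z_c)}$, and let $Z$ be the total weight. Draw a *parent* label in proportion to these weights. If $Z=0$, take a fixed label of $\mathcal C_k$. If the parent lies in $\mathcal C_k$, append $j$ to its itinerary. Otherwise, keep the first $k+1$ entries of its itinerary.

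The oracle returns $\nabla f_j(x)\pm\frac12Ue_{c'}$ with an independent uniform sign, where $e_{c'}$ is the unit vector of $z_{c'}$. It is unbiased, and after scaling its noise has norm $\varepsilon\le\sigma$. Apart from the mark $\pm\frac12e_{c'}$, a reply of level $k+1$ is supported on $a_1,\dots,a_{k+1}$ and $z_1,\dots,z_k$.

Let $\mathcal E$ be the event that Lemma 3 applies and all nonces are distinct. Then $\Pr(\mathcal E)\ge3/4$. We show that, with probability at least $1/2$, $\mathcal E$ holds and no call has level $N$.

**Step 1: marks cannot be erased.** *On $\mathcal E$, every call with $k\ge1$ has $Z\ge1/(32L_0)$, and its parent was issued by an earlier call in the caller's view.*

By induction, the $z$-part of each reply is supported on labels issued by that call or by earlier calls in the view. Indeed, every other label $c$ has $|z_c|\le\delta$ at the query, by Lemma 3. Hence $\omega(z_c)=\omega'(z_c)=0$, and $\partial h_j/\partial z_c=0$. Such labels also have weight zero, so it remains to bound $Z$.

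The point $u$ is within $\delta$ of a combination $\sum_\alpha\lambda_\alpha v_\alpha$ of replies in the view. Let $\Lambda_l$ be the sum of $|\lambda_\alpha|$ over the replies of level $l$. Gate $k$ is open, so $a_k>\frac12$, and Lemma 2(b) gives
$$\sum_{l\ge k}\Lambda_l\ge\frac1{4L_0}.$$

Consider the coordinates $z_l$. Replies of level below $l$ contribute nothing to them. Replies of level $l$ contribute distinct marks. Each reply of higher level contributes a vector of $\ell_1$-norm at most $G$, by Lemma 2(b). Thus, by (1),
$$\sum_{c\in\mathcal C_l}\sqrt{\omega(z_c)}\ \ge\ \tfrac12\Lambda_l-G\sum_{l'>l}\Lambda_{l'}-3p\delta .$$
Multiply by $A^{l-k}$ and sum over $l\ge k$:
$$Z\ \ge\ \Big(\frac12-\frac G{A-1}\Big)\sum_{l\ge k}A^{l-k}\Lambda_l-3p\delta NA^N\ \ge\ \frac1{16L_0}-\frac1{32L_0}.$$

**Step 2: bans are rarely evaded.** Consider a call by node $j$ in round $t$, with $k\ge1$. An earlier call in its view is *recent* if it was made in round $t-r$ or later. There are at most $(D+1)^r(r+1)b\le m^3$ recent calls.

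We say that the call is *lucky* if $Z\ge1/(32L_0)$ and its parent lies in $\mathcal C_k$, bans $j$, and was issued by a recent call. Since gate $k$ is open,
$$S_{k,j}<\frac{1+S_k}{Q}\le\frac{1+Z^2}{Q}.$$
Condition on $U$, the past and the query. If $Z<1/(32L_0)$, the call is not lucky. Otherwise, by Cauchy–Schwarz, it is lucky with probability at most
$$\frac{\sqrt{m^3S_{k,j}}}{Z}\le m^{-5/2}\sqrt{1+(32L_0)^2}\le\frac1{2m^2}.$$

Give each node a counter $\tau_j$, initially $0$. A lucky call increments the caller's counter. On receiving messages, a node takes the maximum of its own counter and those of its senders. Consider the potential $\sum_j(2m)^{\tau_j}$.

The calls of one round multiply its expectation by at most $(1+1/m)^b\le3$. Each node has at most $D$ recipients, so the messages multiply it by at most $D+1$. After $T$ rounds, its expectation is at most $n(3D+3)^T\le nm^{N/4}$. Markov's inequality gives
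$$\Pr\big(\max_j\tau_j\ge N/4\big)\le n2^{-N/4}\le\tfrac18 .$$

Write $\alpha\prec\alpha'$ if call $\alpha$ is in the view from which call $\alpha'$ is made. With probability at least $1/2$, the event $\mathcal E$ holds and every $\prec$-chain contains fewer than $N/4$ lucky calls. Assume this from now on.

**Step 3: itineraries were actually traveled.** *If a call $\alpha$ issues the itinerary $(j_1,\dots,j_l)$, there are calls $\alpha_1\prec\dots\prec\alpha_l\preceq\alpha$, made by $j_1,\dots,j_l$, such that each hop $i<l$ is of one of three kinds:*

- *slow: $\alpha_{i+1}$ occurs more than $r$ rounds after $\alpha_i$;*
- *lucky: $\alpha_{i+1}$ is a lucky call;*
- *fresh: the hop is not slow, and $j_{i+1}\notin B(j_1,\dots,j_i)$.*

We use induction over the calls. For $l=1$, take $\alpha_1=\alpha$. For $l>1$, Step 1 shows that the parent was issued by some call $\alpha'\prec\alpha$. If its itinerary was truncated, take the corresponding prefix of the chain of $\alpha'$. If it was extended, append $\alpha$ to that chain.

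Suppose the new hop is neither slow nor fresh. Since $\alpha_{l-1}\preceq\alpha'\prec\alpha$, the call $\alpha'$ is recent, and its label bans $j_l$. By Step 1, $\alpha$ is then lucky.

**Step 4: fresh hops run out.** Suppose that some call has level $N$, and consider the $N-1$ hops of its chain. At most $T/r\le N/4$ of them are slow, and fewer than $N/4$ are lucky.

To count the fresh hops, cut time into epochs of $\lfloor n^2/2\rfloor$ rounds. There are at most $3T/n^2+1$ epochs. Fix a node $j$ and an epoch. By confinement, the links used in this epoch and the next $r$ rounds form a graph of degree at most $D$. All fresh hops that leave $j$ during the epoch therefore end in one set of at most $(D+1)^r\le m$ nodes.

The hops that leave $j$ during the epoch are consecutive among all hops that leave $j$. Split them into groups of $M$ consecutive hops, with at most one smaller group. By the definition of the bans, the fresh hops in a group have distinct endpoints. Each group thus contains at most $m$ fresh hops.

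Summing over nodes and epochs, the number of fresh hops is at most
$$m\Big(\frac NM+n\Big(\frac{3T}{n^2}+1\Big)\Big)\le\frac N8+\frac{3mr}{4n}N+mn\le\frac N4 .$$
The chain therefore has fewer than $3N/4\le N-1$ hops, a contradiction.

No call has level $N$, so no reply has a nonzero $a_N$-coordinate. By the scaling argument, $T$ rounds do not suffice. Since $r\ge1$, the number $T$ has the claimed order. ∎

## B Proofs of the Main Lemmas

### B.1 Proof of Lemma 1

Condition on the past and drop the index $t$. Each node receives a message with the same probability $q\ge\frac12$. This is $1-(1-1/n)^n$ for ET-Local and $1$ for ET-Oracle. Given that it receives one, its selected sender $I$ is uniform on $[n]$.

**(a)** Each $y_j$ is split into two halves, so the sum is preserved. Also, $\mathbb E\tilde x_i=(1-\frac q2)x_i+\frac q2\bar x$.

**(b)** For uniform $I$,
$$\mathbb E\big\|\tfrac12(x_i+x_I)-\bar x\big\|^2=\tfrac14\big(\|x_i-\bar x\|^2+X\big).$$
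Averaging over $i$ gives $[\![\tilde x-\bar x]\!]^2=(1-\frac q2)X\le\frac34X$.

**(c)** In both variants, $\sum_{j\in\mathcal S}y_j$ has mean $\bar y$ and variance at most $Y$. Therefore
$$[\![\tilde y]\!]^2\le\frac1{4n}\sum_i\|y_i+\bar y\|^2+\frac Y4=\frac Y2+\frac34\|\bar y\|^2 .$$

**(d)** The sender is uniform for each recipient, so
$$\hat E\le(1-q)E+\nu^2+\frac1n\sum_{j}\frac1n\sum_i\|\nabla f_i(x_j)-\nabla f_i(\bar x)\|^2 .$$
For each fixed $j$, mean-square smoothness bounds the inner average by $L^2\|x_j-\bar x\|^2$. ∎

### B.2 Proof of Lemma 2

Let $q_{k,j}=S_{k,j}/(1+S_k)$. By (1), both $S_k$ and $S_{k,j}$ have squared gradient norm at most $4S_k$ and Hessian norm at most $2$. Since $0\le S_{k,j}\le S_k$, the quotient rule gives $\|\nabla q_{k,j}\|\le2$ and $\|\nabla^2q_{k,j}\|\le8$.

Fix $u$. Call $j$ *exceptional at level $k$* if $Qq_{k,j}>\frac12$. Each label bans at most $M$ nodes, so $\sum_jq_{k,j}\le M$. Each level therefore has at most
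$$2MQ\le\frac n{4Q^4}\tag{4}$$
exceptional nodes. For every other node, the factor $1-\Psi(Qq_{k,j})$ equals $1$, and its first two derivatives vanish.

**(a), (b)** Let $\theta_{k,j}=Q^2$ if $j$ is exceptional at level $k-1$, and $\theta_{k,j}=1$ otherwise. By (4), $\frac1n\sum_j\theta_{k,j}^2\le2$.

The $k$-th term of $h_j$ is bounded by $C$, and its gradient and Hessian have norm at most $C\theta_{k,j}$. It involves only blocks $k-1$ and $k$, so terms of equal parity involve disjoint blocks. Hence $|h_j|\le CN$, and for every vector $w$ with blocks $w_k$ (and $w_0=0$),
$$\|\nabla_{u_k}h_j\|\le C(\theta_{k,j}+\theta_{k+1,j}),\qquad \|\nabla^2h_j\,w\|^2\le C\sum_k\theta_{k,j}^2\big(\|w_{k-1}\|^2+\|w_k\|^2\big).$$
A derivative in $a_k$ never falls on the factor containing $Q$, so (b) follows. Averaging over $j$ gives
$$\frac1n\sum_j\|\nabla_{u_k}h_j\|^2\le C,\qquad \frac1n\sum_j\|\nabla^2h_j\,w\|^2\le C\|w\|^2.\tag{5}$$
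For each individual $j$, we have $\|\nabla h_j\|\le CQ^2\sqrt N$ and $\|\nabla^2h_j\|\le CQ^2$.

The cutoff satisfies $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$, and $R\ge\sqrt N$. The product rule therefore yields
$$\frac1n\sum_j\|\nabla^2f_j(x)w\|^2\le C\|w\|^2,\qquad\|\nabla^2f_j(x)\|\le CQ^2,\qquad\frac1n\sum_j\|\nabla f_j(x)-x\|^2\le CN,\tag{6}$$
with $C$ independent of $C_0\ge1$. Integrating the first two bounds along segments gives Assumption 1. The third gives Assumption 3. Finally, $F(0)\le0$ and $F\ge-CN$.

**(c)** If $\|x\|\ge R$, then (6) gives $\|\nabla F(x)\|\ge(C_0-C)\sqrt N\ge1$.

Otherwise, $U^\top\nabla F(x)=\nabla\bar h(u)+u$, where $u=U^\top x$ and $\bar h=\frac1n\sum_jh_j$. Suppose this vector has norm below $1$, and let $k$ be the first index with $a_k<1$. Since $\Psi$ and $\Phi$ are nonnegative and nondecreasing,
$$\frac{\partial\bar h}{\partial a_k}\le-\frac1n\sum_j\Gamma_{k-1,j}\,\Phi'(\rho_{k,j})\le0 .$$
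It follows that $a_k>-1$.

By (5), $\|z_k\|\le1+\|\nabla_{z_k}\bar h\|\le C$. For $n\ge n_0$, at least $3n/4$ nodes therefore have $|\rho_{k,j}|\le2$. By (4) and the choice of $k$, at least $3n/4$ nodes have $\Gamma_{k-1,j}=1$. At least half of the nodes have both properties, so
$$\frac{\partial\bar h}{\partial a_k}+a_k<-2+1=-1,$$
a contradiction. ∎

### B.3 Proof of Lemma 3

**A sequential experiment.** Consider a deterministic procedure with $J$ steps. In step $t$, it picks $x_t$ with $\|x_t\|\le2R$ and observes $U^\top x_t$. It then picks $v_t\in\mathbb R^p$ and observes $Uv_t$. Let $V_t=\operatorname{span}\{x_l,Uv_l:l\le t\}$.

Given the first $t$ steps, the law of $U$ is invariant under left multiplication by the orthogonal maps that fix $V_t$ pointwise. This follows by induction. The observation $U^\top x_t$ is invariant under the maps that also fix $x_t$, so conditioning on it preserves invariance under these maps. The observation $Uv_t$ is equivariant, so conditioning on it preserves invariance under the stabilizer of its value.

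Let $w_t$ be the normalized component of $x_t$ orthogonal to $V_{t-1}$, or $0$ if there is none. The nonzero $w_t$ are orthonormal. By invariance, $\mathbb E\|U^\top w_t\|^2\le p/(d-2J)$. Hence $\eta^2=\sum_t\|U^\top w_t\|^2$ has expectation at most $Jp/(d-2J)$.

By induction, $x_t=Uv+w$ for some $v\in\operatorname{span}(v_1,\dots,v_{t-1})$ and $w\in\operatorname{span}(w_1,\dots,w_t)$. Cauchy–Schwarz gives $\|U^\top w\|\le\eta\|w\|$, and so
$$2R\ge\|(I-UU^\top)x_t\|=\|(I-UU^\top)w\|\ge(1-\eta)\|w\| .$$
If $\eta\le\frac12$, then $\|U^\top x_t-v\|=\|U^\top w\|\le4R\eta$. By Markov's inequality, the probability that some $U^\top x_t$ is farther than $\delta$ from $\operatorname{span}(v_1,\dots,v_{t-1})$ tends to $0$ as $d\to\infty$, uniformly over procedures.

**From procedures to protocols.** We may assume that each node makes exactly $b$ calls per round. Fix the coins and all samples $\xi$, which are independent of $U$. Fix also one of the at most $2^{n^2T}$ link sequences, and run the protocol with these links imposed.

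Consider one query or output. The calls in its view form a fixed set that is closed under taking views. Executing them in chronological order, followed by the query or output itself, is a procedure of the above kind with $J\le nbT+1$. Indeed, each answer is determined by $x$, $U^\top x$ and $Uv$, and queries with $\|x\|\ge2R$ need no observation.

Take a union bound over all queries, outputs and link sequences. Their number does not depend on $d$, so the total failure probability is at most $1/8$ for large $d$. The actual run coincides with the imposed run for the links that it uses, however these were chosen. ∎
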